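# On the Limits of Scalar Multipliers in Sums-of-Squares Policy Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sums-of-Squares (SOS) policy iteration of Adjé, Garoche and Magron attaches a nonnegative scalar to each template constraint, so that policies can be evaluated by linear programming. We ask which safety properties remain provable under this restriction when the number and the degree of the polynomial templates are unlimited.

We consider piecewise polynomial loops whose loop condition and initial set are explicitly bounded. A compact set is excluded by a strict post-fixpoint if and only if it is excluded by an abstraction that remembers only the last $k$ branches taken, for some $k$. For loops with one case whose nonterminating reachable states are Zariski dense, two templates and one fixed policy prove everything that any templates and any policy prove. For a nonlinear polynomial self-map of an interval and an initial set with interior, the method either certifies every trapping set or excludes no point of the global attractor. For the logistic map, the change occurs exactly at the Feigenbaum parameter. With two cases, no bounded number of templates suffices.

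## 1 Introduction

A template analysis bounds the reachable values of a program by a set $\{x \mid p(x)\le w(p),\ p\in\mathbb P\}$. For loops with polynomial guards and updates, Adjé, Garoche and Magron [AGM15] compute the bounds $w$ by alternating SOS programs, which select a policy, and linear programs, which evaluate it.

Two restrictions make their method tractable. First, guards receive SOS multipliers, but templates receive only scalar ones. Second, the initial template is synthesized with its multiplier fixed to $1$, because the joint search for templates and multipliers is bilinear.

When the analysis fails, one may raise the degree, add templates or try other multipliers. We study what these remedies achieve in the limit.

### Related Works

Policies given by Lagrange multipliers of nonlinear templates go back to [AGG12]. A template basis with a policy is a discrete-time, case-dependent version of the vector barrier certificates of [SGTP18], which extend the exponential condition of [KHS+13]. Triangular pairs of barrier functions appear in [DGXZ13]. Several functions can be more expressive than one function of the same degree [SGTP18, OMZ26], and graph-based conditions under arbitrary switching are compared in [AJZA25]. Our comparisons allow every degree and every multiplier matrix.

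Converse theorems in continuous time provide barrier functions under a Slater-type hypothesis [PR05], for Morse–Smale systems [WS16], or under robust safety with a nonconvex condition [Rat18]. Discounted inequalities are known to describe global attractors [Gol20, SK21], which anticipates the one-case instance of our Theorem 3.1. The hierarchy of [MGHT17] approximates discrete-time reachable sets under additional assumptions, with a slack in the decrease condition. Polynomial Lyapunov functions may fail to exist for stable equilibria [AKP11, ZZG26], but they exist on bounded regions under exponential stability [Pee09]. We use the weighted approximation idea of the latter paper in Proposition 4.2.

The finite-memory abstraction of Section 3 is a form of the $\ell$-complete approximation of [MR99]. Indexing functions by words is familiar from path-complete Lyapunov functions [AJPR14]. To our knowledge, none of these works characterizes the properties provable by polynomial templates with scalar multipliers.

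### Contributions

All results assume an explicitly bounded loop condition and initial set (Assumption (A) below).

1. Strict post-fixpoints exclude exactly the compact sets that some finite window of control flow excludes (Theorem 3.1).
2. For one case, under a Zariski density assumption, the policy $\left(\begin{smallmatrix}1&0\\1&1/2\end{smallmatrix}\right)$ is universal, non-strict certificates included (Theorem 4.1). The bilinear search thus reduces to one convex hierarchy. One template is not enough (Section 6.2).
3. For a nonlinear polynomial self-map of an interval and an initial set with interior, the power of the method is decided by whether there are finitely many periodic points (Theorem 4.2).
4. With two cases, windows of length $k$ require $2^{\Theta(k)}$ templates in the worst case, whatever their degree (Theorem 5.1).

### Organization of the paper

Section 2 recalls the relaxed semantics and defines certificates. Section 3 characterizes strict post-fixpoints. Sections 4 and 5 treat arbitrary certificates for loops with one and two cases. Section 6 presents examples.

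## 2 Piecewise Polynomial Systems: Relaxed Semantics and Certificates

A constrained piecewise discrete-time polynomial system (PPS) has an initial set, a loop condition and finitely many cases $i\in\mathcal I$. Each case has a guard and a polynomial update $T^i:\mathbb R^d\to\mathbb R^d$. All conditions are conjunctions of polynomial inequalities. The SOS relaxation reads each of them as a weak inequality $r_j\le0$, and we do the same.

Let $K^{\rm in}$ be the initial set, and let $K^i$ be the set defined by the loop condition and the $i$-th guard. Let $M^{\rm in}$ and $M^i$ be the corresponding sets of polynomials $\sigma_0-\sum_j\sigma_jr_j$, with all $\sigma_j$ sums of squares. Throughout the paper we assume:

**(A)** $K^{\rm in}\neq\emptyset$, and each of $M^{\rm in}$, $M^i$ contains $R-\|x\|^2$ for some $R$.

This holds when the initial set is nonempty and both it and the loop condition include a ball constraint. Under (A), the sets $K^{\rm in}$ and $K^i$ are compact. By Putinar's theorem [Put93], every polynomial positive on $K^i$ belongs to $M^i$, and likewise for $K^{\rm in}$.

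The reachable set $\mathfrak R$ is the least fixpoint of
$$F(S)=K^{\rm in}\cup\bigcup_{i\in\mathcal I}T^i(S\cap K^i).$$
For a finite template basis $\mathbb P$ and $w\in\mathbb R^{\mathbb P}$, the relaxed functional of [AGM15] is built from
$$F_i^{\mathcal R}(w)(p)=\inf\Big\{\eta\ \Big|\ \eta-p\circ T^i-\sum_{q\in\mathbb P}\lambda(q)\,(w(q)-q)\in M^i,\ \lambda\in\mathbb R_+^{\mathbb P}\Big\}.\tag{1}$$
The value $F^{\mathcal R}(w)(p)$ is the maximum of these numbers and of $\inf\{\eta\mid\eta-p\in M^{\rm in}\}$. The SOS polynomials obey a degree bound, which we allow to be arbitrarily large.

Inequalities between vectors, including strict ones, are entrywise. We write $\mathbf 1$ for the all-ones vector, $\rho$ for the spectral radius and $T^{(k)}$ for the $k$-th iterate of $T$.

**Definition 2.1 (Certificates).** A *certificate* with $n$ templates is a vector $P\in\mathbb R[x]^n$ together with nonnegative $n\times n$ matrices $(\Lambda_i)_{i\in\mathcal I}$, called its *policy*, such that
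$$P\le0\text{ on }K^{\rm in},\qquad \Lambda_iP-P\circ T^i\in(M^i)^n\quad\text{for all }i.\tag{2}$$
It is *strict* if $P<0$ on $K^{\rm in}$ and $P\circ T^i<\Lambda_iP$ on each $K^i$. Its *invariant* is the inductive set $\{P\le0\}$. It *excludes* $U$ if this set is disjoint from $U$.

To relate (2) to (1), put $P=(p-w(p))_{p\in\mathbb P}$. A feasible point of (1) with $\eta\le w(p)$ provides row $p$ of $\Lambda_i$. Hence each iterate computed by the algorithm of [AGM15] is a certificate, with the policy that produced it.

Conversely, a certificate with $P<0$ on $K^{\rm in}$ gives $F^{\mathcal R}(w)\le w$ for a large enough degree bound. All the certificates we construct are of this kind. By Putinar's theorem, strict certificates correspond exactly to strict post-fixpoints $F^{\mathcal R}(w)<w$.

A constant entry of $P$ is nonpositive. Deleting it, with its row and column, preserves (2) and the invariant. When analyzing a certificate, we therefore assume that no entry is constant.

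Margins matter when validating the output of numerical solvers [RVS18]. They are also forced by rounding errors in the program itself.

**Proposition 2.1 (Rounding errors).** *A nonempty compact set $U$ is excluded by a strict certificate if and only if it is excluded by a certificate which, for some $\delta>0$ and all $\|e\|,\|e'\|\le\delta$, satisfies*
$$P(x+e)\le0\quad(x\in K^{\rm in}),\qquad P(T^i(x)+e)\le\Lambda_iP(x+e')\quad(x\in K^i).$$

*Proof.* A strict certificate has this property by uniform continuity. Conversely, deleting constant entries preserves the property. Let $\bar P(x)$ be the mean of $P$ over the ball of center $x$ and radius $\delta'\le\delta$. This is a polynomial vector.

The mean of a nonconstant polynomial over a ball is smaller than its maximum. Hence $\bar P<0$ on $K^{\rm in}$ and $\bar P\circ T^i<\Lambda_i\bar P$ on $K^i$. Putinar's theorem gives (2) for $\bar P$, which still excludes $U$ when $\delta'$ is small. ∎

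**Remark 1.** Call a compact set $S$ *trapping* if $F(S)\subseteq\operatorname{int}S$. Choose a polynomial $p$ that is negative on $F(S)$ and positive on each $K^i\setminus\operatorname{int}S$. Then $p\circ T^i<0$ on $K^i\cap\{p\le0\}$. So, by Putinar's theorem, one template with an *SOS* multiplier certifies any trapping set. The failures on trapping sets found below are due to the scalar multipliers.

**Remark 2.** The benchmarks of [AGM15] have no loop condition. A certificate remains one when a ball constraint is added, so our obstructions apply to such programs through their truncations. Our constructions need (A).

**Example 2.1 (Running example).** The logistic loop has one case, the loop condition $x^2-x\le0$ and the update $T(x)=ax(1-x)$, with $2\le a\le4$. Its initial set is a nondegenerate subinterval of $[0,1]$, given by one quadratic inequality.

## 3 Strict Post-fixpoints and Control-Flow Windows

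For a word $u=u_1\dots u_k$ over $\mathcal I$, put $T^u=T^{u_k}\circ\dots\circ T^{u_1}$ and $\Lambda_u=\Lambda_{u_k}\cdots\Lambda_{u_1}$. The states from which $u$ can be executed form the set
$$D_u=\{x\mid T^{u_1\dots u_{j-1}}(x)\in K^{u_j}\text{ for }1\le j\le k\}.$$
We call $u$ *feasible* if $D_u\ne\emptyset$. Every certificate satisfies $P\circ T^u\le\Lambda_uP$ on $D_u$.

**Definition 3.1 (Window abstraction).** For $k\ge1$, let $W_k$ be the smallest set of words of length $k$ such that:

- (i) $u\in W_k$ whenever $D_u$ meets $K^{\rm in}$;
- (ii) if $u_1\dots u_k\in W_k$ and $u_2\dots u_ki$ is feasible, then $u_2\dots u_ki\in W_k$.

We set
$$\mathfrak R_k=\bigcup_{|u|<k}T^u(D_u\cap K^{\rm in})\ \cup\bigcup_{u\in W_k}T^u(D_u).$$

The compact set $\mathfrak R_k$ contains $\mathfrak R$. It is what an observer can infer from the last $k$ branches taken, knowing nothing else about the earlier state.

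**Theorem 3.1 (Power of strict post-fixpoints).** *For every PPS satisfying (A), the following statements hold:*

1. *The invariant of a strict certificate contains $\mathfrak R_k$ for some $k$.*
2. *A compact set $U$ disjoint from $\mathfrak R_k$ is excluded by a strict certificate with at most $\sum_{j=0}^k|\mathcal I|^j$ templates and with all multipliers in $\{0,2\}$.*

*Proof.* 1. Let $S=\{P\le0\}$. Choose $\varepsilon>0$ such that $P\le-\varepsilon\mathbf 1$ on $K^{\rm in}$ and $P\circ T^i\le\Lambda_iP-\varepsilon\mathbf 1$ on each $K^i$. Let $B>\varepsilon$ bound the absolute values of the entries of $P$ on all the sets $K^i\cup T^i(K^i)$. Put $\theta=1-\varepsilon/B$, and choose $\ell\ge2$ with $\theta^{\ell-1}B^2\le\varepsilon^2$.

Call a word $u$ of length $\ell$ *good* if $D_u$ meets $S$. We claim that
$$u\text{ good}\ \Longrightarrow\ T^u(D_u)\subseteq S.\tag{3}$$
Write $u=iv$ and take $x\in D_u\cap S$. Let $x_0=T^i(x)$, $x_j=T^{v_j}(x_{j-1})$ and $a_j=-P(x_j)$. Then $\varepsilon\mathbf 1\le a_j\le B\mathbf 1$ for $0\le j<\ell$, and for $j\ge1$,
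$$\Lambda_{v_j}a_{j-1}\le a_j-\varepsilon\mathbf 1\le\theta a_j .$$
It follows that $\varepsilon\Lambda_v\mathbf 1\le\Lambda_va_0\le\theta^{\ell-1}B\mathbf 1$. This bound on $\Lambda_v$ no longer involves $x$. For *every* $z\in D_v$ we obtain
$$P(T^v(z))\le\Lambda_vP(z)-\varepsilon\mathbf 1\le(\theta^{\ell-1}B^2/\varepsilon-\varepsilon)\mathbf 1\le0.$$
Since $T^u(D_u)\subseteq T^v(D_v)$, this proves (3).

Now let $k=2\ell$. We show by induction that every factor of length $\ell$ of a word in $W_k$ is good. For rule (i), this holds because $S$ is inductive. For rule (ii), write the new word as $u'u''$ with $|u'|=|u''|=\ell$. All its factors of length $\ell$, except possibly the last one $u''$, occur in the old word. In particular $u'$ is good. For $x\in D_{u'u''}$, (3) gives $T^{u'}(x)\in S\cap D_{u''}$, so $u''$ is good too.

Applying (3) to the second half of $u\in W_k$ gives $T^u(D_u)\subseteq S$. The other points of $\mathfrak R_k$ are reachable. Hence $\mathfrak R_k\subseteq S$.

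2. Add a letter $\bot$, used only at the end of words, with $K^\bot=U$. For each letter $i$, choose a continuous function $h_i\ge0$ on $\mathbb R^d$ with zero set $K^i$. Define
$$H_u(x)=\sum_{j=1}^{|u|}2^{-j}\,h_{u_j}\big(T^{u_1\dots u_{j-1}}(x)\big).$$
The zero set of $H_u$ is $D_u$, and $H_u\circ T^i=2H_{iu}$ on $K^i$.

The templates will be indexed by
$$Q=\{v\bot\mid v\in\mathcal I^j,\ 0\le j<k\}\ \cup\ (\mathcal I^k\setminus W_k).$$
For $u\in Q$, the set $D_u$ misses $K^{\rm in}$, by rule (i) and because $U\cap\mathfrak R_k=\emptyset$.

Let $u\in Q$ and $i\in\mathcal I$ be such that $iu$ is feasible. Let $[iu]$ be the word $iu$, cut after its first $k$ letters if it is longer. Then $[iu]\in Q$:

- if $u=v\bot$ with $|v|<k-1$, then $[iu]=iv\bot$;
- if $u=v\bot$ with $|v|=k-1$, then $T^{iv}(D_{iv})$ meets $U$, so $[iu]=iv\notin W_k$;
- if $u\in\mathcal I^k\setminus W_k$, then $u$ is feasible, so rule (ii) forbids $[iu]\in W_k$.

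Put $f_u=1-CH_u$ with $C>0$. If $iu$ is feasible, then on $K^i$,
$$f_u\circ T^i=1-2CH_{iu}\le1-2CH_{[iu]}=2f_{[iu]}-1 .$$
In this case, row $u$ of $\Lambda_i$ has the single nonzero entry $2$ in column $[iu]$.

If $iu$ is infeasible, then $H_{iu}>0$ on the compact set $K^i$. Hence $f_u\circ T^i\le-1$ there for large $C$, and we take the zero row. For large $C$ we also have $f_u\le-1$ on $K^{\rm in}$. Finally, $f_\bot=1$ on $U$.

These finitely many inequalities have positive margins on compact sets. They remain strict when the $f_u$ are replaced by close enough polynomials. Putinar's theorem then gives (2). ∎

The theorem shows that precision depends on how the program is written. Splitting a case by a test whose branches carry the same update leaves $F$ unchanged, but it can change the sets $\mathfrak R_k$.

**Corollary 3.1 (Redundant tests).** *Let $S$ be trapping. If every $K^i$ has diameter less than the distance from $F(S)$ to $\mathbb R^d\setminus S$, then every compact set disjoint from $S$ is excluded by a strict certificate.*

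*Proof.* A set $K^i$ that meets $F(S)$ lies in $S$. By induction on rules (i) and (ii), both $K^i$ and $K^j$ meet $F(S)$ for every $ij\in W_2$. Hence $\mathfrak R_2\subseteq S$, and Theorem 3.1 applies. ∎

## 4 Templates and Policies for Loops with One Case

We now allow non-strict certificates, such as those synthesized in [AGM15] with multiplier $1$. In this section there is a single case, and we write $T,K,M,\Lambda$ without an index. Let $D_k$ be the set of states from which $k$ steps can be executed.

### 4.1 A universal policy

We use the following assumption:

**(Z)** No nonzero polynomial vanishes at all the reachable states whose execution is infinite.

It holds, for example, when $T(K)\subseteq K$ and $K^{\rm in}\cap K$ has nonempty interior.

Let $\mathcal V=\{p\in\mathbb R[x]\mid p-p\circ T\in M\}$ be the cone of *Lyapunov polynomials*. Define
$$L=\{x\mid p(x)\le0\text{ for all }p\in\mathcal V\text{ negative on }K^{\rm in}\},\qquad \mathfrak C=\bigcap_{k\ge1}F^{(k)}(L).$$
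The set $L$ is closed and inductive. Hence the sets $F^{(k)}(L)$, $k\ge1$, are compact and decreasing. Moreover,
$$F^{(k)}(L)=F^{(k)}(\emptyset)\cup T^{(k)}(L\cap D_k).\tag{4}$$

**Proposition 4.1 (Merging templates).** *Let $q_1,\dots,q_r$ be polynomials that are nonpositive on $K^{\rm in}$. Suppose that $q_{\pi(j)}-q_j\circ T\in M$ for all $j$, for some permutation $\pi$. Let $Y$ be a compact set on which $\max_jq_j>0$, and let $A>0$. Then some $p\in\mathcal V$ satisfies $p<0$ on $K^{\rm in}$, $p\ge-1/8$ on $K$ and $p>A$ on $Y$.*

*Proof.* Let $B>0$ bound all $|q_j|$ on $K^{\rm in}\cup K\cup Y$. Put
$$\varphi(t)=(1+t/B)^{2N+1},\qquad p=\frac1{8(r+1)}\Big(\sum_j\varphi(q_j)-r-1\Big).$$
We have $\varphi(a)-\varphi(b)=(a-b)\int_0^1\varphi'(b+t(a-b))\,dt$. Since $\varphi'$ is a square, Gauss quadrature writes this integral as a sum of squares in $(a,b)$. Thus $\varphi(q_{\pi(j)})-\varphi(q_j\circ T)\in M$. Summing over $j$ gives $p\in\mathcal V$.

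The values $\varphi(q_j)$ lie in $[0,1]$ on $K^{\rm in}$ and are nonnegative on $K\cup Y$. Their maximum tends to infinity uniformly on $Y$ as $N\to\infty$. The three bounds follow. ∎

**Theorem 4.1 (Two templates and one policy suffice).** *For a PPS with one case satisfying (A) and (Z), the following statements hold:*

1. *The invariant of every certificate contains $\mathfrak C$.*
2. *Every compact set $U$ disjoint from $\mathfrak C$ is excluded by a certificate $(p_1,p_2)$ with policy*
$$\Lambda_*=\begin{pmatrix}1&0\\1&1/2\end{pmatrix}.$$
*One can take $p_1,p_2<0$ on $K^{\rm in}$ and $p_2>0$ on $U$.*

*Proof.* 1. Fix an index $j$. By (Z), some reachable state $x$ has an infinite execution and satisfies $P_j(x)<0$. Since $P(x)\le0$, we have
$$P(T^{(k)}(x))\le\Lambda^kP(x)\le P_j(x)\,\Lambda^ke_j ,$$
where $e_j$ is the $j$-th basis vector. The left side is bounded in $k$. Hence each column of $\Lambda^k$ is bounded.

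So $\rho(\Lambda)\le1$, and the eigenvalues of modulus one are semisimple. By the Perron–Frobenius theorem, they are roots of unity. Thus, for some $s\ge1$, the sequence $\Lambda^{sk}$ converges to a matrix $\Pi\ge0$ with $\Pi\Lambda^s=\Pi$.

Put $Q_j=\Pi\Lambda^jP$. These vectors are nonpositive on $K^{\rm in}$, and
$$Q_s=Q_0,\qquad Q_{j+1}-Q_j\circ T=\Pi\Lambda^j(\Lambda P-P\circ T)\in M^n.$$
Proposition 4.1 therefore applies to the entries of $Q_0,\dots,Q_{s-1}$. If an entry of $Q_0$ were positive at some $y\in L$, taking $Y=\{y\}$ would contradict the definition of $L$. Hence $\Pi P\le0$ on $L$.

Let $y\in\mathfrak C$. If $y\in\mathfrak R$, then $P(y)\le0$. Otherwise, (4) gives $y=T^{(sk)}(z_k)$ with $z_k\in L\cap D_{sk}\subseteq K$, for every $k\ge1$. Then
$$P(y)\le\Lambda^{sk}P(z_k)\le(\Lambda^{sk}-\Pi)P(z_k)\longrightarrow0 .$$

2. We may assume $U\neq\emptyset$. By compactness, $U$ misses $F^{(k)}(L)$ for some $k\ge1$. Consider the compact sets $U_j=\{x\in D_j\mid T^{(j)}(x)\in U\}$. By (4), $U_j$ misses $K^{\rm in}$ for $j<k$, and $U_k$ misses $L$.

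By compactness again, finitely many elements of $\mathcal V$, negative on $K^{\rm in}$, have a positive maximum on $U_k$. Proposition 4.1 gives $p_1\in\mathcal V$ with $p_1<0$ on $K^{\rm in}$, $p_1\ge-1/8$ on $K$ and $p_1>2^{k-1}$ on $U_k$.

Define
$$G_j(x)=\operatorname{dist}(T^{(j)}(x),U)+\sum_{l<j}\operatorname{dist}(T^{(l)}(x),K),\qquad\chi_j=\max(0,1-CG_j).$$
The zero set of $G_j$ is $U_j$, and $\chi_j\circ T=\chi_{j+1}$ on $K$. For large $C$, the functions $\chi_0,\dots,\chi_{k-1}$ vanish on $K^{\rm in}$, and $\chi_k$ vanishes on $K\cap\{p_1\le2^{k-1}\}$. Hence $2^{k-1}\chi_k\le p_1+1/8$ on $K$.

Let $f=\sum_{j<k}2^j\chi_j-1/2$. Then $f=-1/2$ on $K^{\rm in}$ and $f\ge1/2$ on $U$. On $K$,
$$f\circ T\le\tfrac12f+2^{k-1}\chi_k-\tfrac14\le\tfrac12f+p_1-\tfrac18 .$$
Take for $p_2$ a polynomial close enough to $f$ on $K^{\rm in}\cup K\cup T(K)\cup U$, and apply Putinar's theorem. ∎

Rescaling $(p_1,p_2)$ and applying Putinar's theorem once more gives the following.

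**Corollary 4.1 (Convex synthesis).** *Under the same assumptions, let $U$ be defined by weak polynomial inequalities that include a ball constraint, with associated set $M^U$. Some certificate excludes $U$ if and only if there are polynomials $p_1,p_2$ with*
$$-p_1,-p_2\in M^{\rm in},\quad p_1-p_1\circ T\in M,\quad p_1+\tfrac12p_2-p_2\circ T\in M,\quad p_2-1\in M^U.$$
*For each degree bound, this is a semidefinite feasibility problem.*

### 4.2 Lyapunov polynomials

The set $\mathfrak C$ depends on the size of $\mathcal V$. We show that this cone can be as large as possible, or trivial. In this subsection, $T(K)\subseteq K$.

A point $x\in K$ is *chain recurrent* if, for every $\varepsilon>0$, there are points $x=x_0,\dots,x_k=x$ of $K$, with $k\ge1$, such that $\|x_{j+1}-T(x_j)\|<\varepsilon$ for all $j<k$. We use four known results.

- **Conley's theorem for maps** [Hur98]. Some continuous $V_0$ satisfies $V_0\circ T\le V_0$ on $K$, with strict inequality outside the chain recurrent set.
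- **Block and Franke** [BF83]. If the periodic points of a continuous self-map of a compact interval form a closed set, then every chain recurrent point is periodic.
- **Markov and Lukács.** A polynomial nonnegative on $[\alpha,\beta]$ has the form $\sigma_0-\sigma_1\cdot(x-\alpha)(x-\beta)$, with $\sigma_0,\sigma_1$ sums of squares.
- **Scheiderer and Marshall** [Mar06]. Under (A), a polynomial nonnegative on $K$ belongs to $M$ if its zeros in $K$ are finitely many interior points at which its Hessian is positive definite.

By an *interval loop* we mean the case where $d=1$, $K$ is defined by $(x-\alpha)(x-\beta)\le0$ with $\alpha<\beta$, $T(K)\subseteq K$ and $\deg T\ge2$.

**Proposition 4.2 (Density).** *Suppose that the chain recurrent set $Z$ consists of finitely many periodic points. Suppose also that either (a) the system is an interval loop, or (b) these points are hyperbolic and interior to $K$. Then every continuous $V$ with $V\circ T\le V$ on $K$ is a uniform limit on $K$ of elements of $\mathcal V$.*

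*Proof.* After adding a small multiple of $V_0$, we may assume that $V\circ T<V$ outside $Z$.

*Step 1: local functions.* Let $s$ be twice a common period of $Z$, and let $f=T^{(s)}$. For each $z\in Z$ we find a polynomial $q_z$ such that $q_z-q_z\circ f\ge c\|x-z\|^{2m}$ near $z$, with common constants $c>0$ and $m\ge1$.

In case (a), write $f(z+t)=z+t+bt^\mu+O(t^{\mu+1})$ with $b\ne0$ and $\mu\ge1$. Take $q_z(z+t)=-bt^{\mu+1}$. The leading term of $q_z-q_z\circ f$ is $(\mu+1)b^2t^{2\mu}$ if $\mu\ge2$, and $b^2(2+b)t^2$ if $\mu=1$. In the latter case $1+b=f'(z)$ is a square, so the coefficient is positive. Let $m$ be the largest $\mu$.

In case (b), take a quadratic Lyapunov form for $Df(z)$ on its stable subspace, minus one for its inverse on the unstable subspace. This gives $m=1$.

Let $q_0$ be a continuous function on $K$ equal to $q_z$ near each $z$. Put
$$q=\sum_{j<s}q_0\circ T^{(j)},\qquad g=\prod_{z\in Z}\|x-z\|^{2m}.$$
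Then $q$ is polynomial near each point of $Z$. On some open neighborhood $N$ of $Z$ in $K$, we have $q-q\circ T=q_0-q_0\circ f\ge c'g$ with $c'>0$.

*Step 2: patching.* On $K\setminus N$, we have $V-V\circ T\ge\delta$ for some $\delta>0$. Choose a continuous nondecreasing $\psi:\mathbb R\to\mathbb R$ that is constant near each point of $V(Z)$ and within $\delta'\le\delta/4$ of the identity. Let $V_1=\psi\circ V+\eta q$ with $\eta>0$.

The difference $V_1-V_1\circ T$ is at least $\eta c'g$ on $N$. For small $\eta$, it is at least $\delta/4$ outside $N$. Hence $V_1-V_1\circ T\ge c_1g$ on $K$, for some $c_1>0$. The function $V_1$ is polynomial near each point of $Z$, and it is arbitrarily close to $V$ when $\delta'$ and $\eta$ are small.

*Step 3: approximation.* Let $h$ be a polynomial that agrees with $V_1$ up to order $2m$ at each point of $Z$. Then $(V_1-h)/g$ extends continuously to $K$. Approximate it within $\eta'$ by a polynomial $r$, and put $p=h+gr$. Thus $|p-V_1|\le\eta'g$ on $K$.

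Since $T$ is Lipschitz on $K$ and permutes $Z$, we have $g\circ T\le Cg$ on $K$ for some $C$. For small $\eta'$,
$$p-p\circ T\ge\big(c_1-\eta'(1+C)\big)g\ge\tfrac12c_1g\quad\text{on }K.$$
Therefore $p\in\mathcal V$, by Markov–Lukács in case (a) and by Scheiderer–Marshall in case (b). ∎

**Proposition 4.3 (Rigidity).** *A polynomial $p$ is constant in each of the following situations:*

1. *$f$ is a univariate polynomial of degree at least $2$, and $p\circ f\le p$ on an infinite union of periodic orbits of $f$.*
2. *$p\circ T\le p$ on the orbit of a recurrent point, and this orbit is Zariski dense.*

*Proof.* 1. The values of $p-p\circ f$ sum to zero on each of these orbits, so they all vanish. Hence $p=p\circ f$ identically. Comparing degrees shows that $p$ is constant.

2. Along the orbit, $p$ is nonincreasing and returns arbitrarily close to its initial value. It is thus constant on a Zariski dense set. ∎

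**Theorem 4.2 (Dichotomy in one variable).** *Consider an interval loop satisfying (A), where $K^{\rm in}\subseteq K$ has nonempty interior.*

1. *If $T$ has finitely many periodic points in $K$, then for every trapping set $S$, one template with multiplier $1$ excludes $K\setminus S$.*
2. *Otherwise, $\mathcal V$ contains only constants, and the invariant of every certificate contains the whole global attractor $\bigcap_kT^{(k)}(K)$.*

*Proof.* 1. By Block–Franke, Proposition 4.2 applies. Choose a continuous $V:K\to[-1,1]$ equal to $-1$ on $F(S)$ and to $1$ outside $\operatorname{int}S$. If $x\in S\cap K$, then $V(T(x))=-1$. If $x\in K\setminus S$, then $V(x)=1$. Hence $V\circ T\le V$. Any $p\in\mathcal V$ within $1/2$ of $V$ is the required template.

2. By Proposition 4.3, $\mathcal V=\mathbb R$, so $L$ is the whole line. By (4), $\mathfrak C$ contains $\bigcap_kT^{(k)}(K)$. Since (Z) holds, Theorem 4.1 applies. ∎

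**Remark 3.** The same proofs work in any dimension. The first conclusion holds in case (b) of Proposition 4.2. The second holds if $K$ contains a recurrent point with a Zariski dense orbit, even an unreachable one.

## 5 Number of Templates for Loops with Two Cases

The bound of two templates in Theorem 4.1 has no analogue once the loop body contains a test.

**Theorem 5.1 (Exponentially many templates).** *For every $\ell\ge7$, there are a compact set $U$ and a nonterminating PPS satisfying (A), in one variable, with the two guards $x\le0$ and $x>0$ and an initial set with interior, such that:*

1. *$U\cap\mathfrak R_{\ell+1}=\emptyset$, so a strict certificate with fewer than $2^{\ell+2}$ templates excludes $U$;*
2. *every certificate that excludes $U$, strict or not and of any degree, has at least $2^{\ell/2}/(2\ell)$ templates.*

*Proof.* Label the two guards $0$ and $1$. For $v\in\{0,1\}^\ell$, write $\bar v=v_2\dots v_\ell v_1$. Choose pairwise disjoint nondegenerate compact intervals $J_v$, lying in $(-\infty,0)$ if $v_1=0$ and in $(0,\infty)$ otherwise. Give each of them an affine coordinate $t\in[-1,1]$.

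By Weierstrass' theorem, there is a polynomial $T$ whose expression from $J_v$ to $J_{\bar v}$ is within $1/8$ of $\frac34\sin5\pi t$, for every $v$. Both cases use the update $T$, and the loop condition is $x\in J=\bigcup_vJ_v$. Any union of the intervals $J_v$ is defined by one polynomial inequality, to which we add a redundant ball constraint.

We have $T(J_v)\subseteq J_{\bar v}$, so an execution from $J_v$ follows the word $vvv\cdots$. In the chosen coordinates, the images of $[-0.1,0.1]$ and $[0.3,0.5]$ each cover both of these intervals. By the usual interval covering argument, every periodic sequence of these two intervals is followed by a periodic orbit. Hence $f=T^{(\ell)}$ has infinitely many periodic points in each $J_v$.

There are $N\ge2^\ell/\ell$ classes of words under rotation. For a nonempty proper set $\mathcal A$ of classes, let $K^{\rm in}$ be the union of the $J_v$ whose class is in $\mathcal A$, and let $U=J\setminus K^{\rm in}$. We show that statement 1 holds for every $\mathcal A$, and statement 2 for some $\mathcal A$.

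1. The feasible words of length $\ell+1$ are the words $vv_1$, and $D_{vv_1}=J_v$. Rule (ii) leads from $vv_1$ only to $\bar v\bar v_1$. Hence $\mathfrak R_{\ell+1}=K^{\rm in}$, and Theorem 3.1 applies.

2. We first show that a certificate excluding $U$ satisfies
$$\rho(\Lambda_v)\le1\iff J_v\subseteq K^{\rm in}.\tag{5}$$
If $J_v\subseteq K^{\rm in}$, some $x\in J_v$ has $P(x)<0$. From $P(f^{(k)}(x))\le\Lambda_v^kP(x)$, the powers of $\Lambda_v$ are bounded.

Conversely, suppose that $\rho(\Lambda_v)\le1$. Let $E$ be the set of periodic points of $f$ in $J_v$. Order the templates so that $\Lambda_v$ is block lower triangular, with diagonal blocks that are irreducible or equal to $(0)$. We prove that $P\le0$ on $E$, block by block.

Let $P'$ be the current block of $P$, and let $A$ be its diagonal matrix block. The earlier blocks are nonpositive on $E$, so $P'\circ f\le AP'$ on $E$. The matrix $A$ has a positive eigenvector for $\rho(A)\le1$, so its powers are bounded. As in Theorem 4.1, $A^{sk}\to\Pi\ge0$ for some $s$, with $\Pi A^s=\Pi$.

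Then $\Pi P'\circ f^{(s)}\le\Pi P'$ on $E$. By Proposition 4.3, $\Pi P'$ is constant. Evaluating it on $K^{\rm in}$ shows that it is nonpositive. For $y\in E$, let $k\to\infty$ through multiples of the period of $y$. We get
$$P'(y)\le A^{sk}P'(y)\longrightarrow\Pi P'(y)\le0.$$
Thus $E$ lies in the invariant, and $J_v\not\subseteq U$. This proves (5).

Now let $n$ be the least integer such that every $\mathcal A$ admits a certificate with at most $n$ templates that excludes $U$. Pad the matrices with zeros to size $n$, and fix one word $v$ in each class. By (5), pairs $(\Lambda_0,\Lambda_1)$ of nonnegative $n\times n$ matrices realize all $2^N$ truth assignments of the conditions $\rho(\Lambda_v)\le1$. The two constant assignments come from the matrices $0$ and $2I$.

For a nonnegative matrix $A$, we have $\rho(A)\le1$ if and only if $\det((1+t)I-A)$ has nonnegative coefficients in $t$. Indeed, $\rho(A)\le1$ puts all its roots in the closed left half-plane, while $\rho(A)>1$ gives a positive root. So the assignment is determined by the signs of $Nn$ polynomials of degree at most $n\ell$ in $2n^2$ variables.

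By Warren's bound, in the form given in [GJ95], $\mu\ge\nu$ polynomials of degree at most $\Delta$ in $\nu$ variables have at most $(8e\Delta\mu/\nu)^\nu$ sign vectors, zeros included. If $N\ge2n$, we obtain
$$2^N\le(4e\ell N)^{2n^2}\le2^{4\ell n^2},$$
because $4e\ell\le2^\ell$ and $N\le2^\ell$. Hence $n^2\ge2^\ell/(4\ell^2)$. If $N<2n$, then $n>2^\ell/(2\ell)$. In both cases $n\ge2^{\ell/2}/(2\ell)$. ∎

## 6 Examples

### 6.1 Details of the running example

Let $a_\infty=3.5699\ldots$ be the Feigenbaum parameter. The logistic map has finitely many periodic points in $[0,1]$ when $a<a_\infty$. It has points of every period $2^j$ when $a\ge a_\infty$ (see [MS93]). Its global attractor is $[0,a/4]$. Theorem 4.2 gives:

| Parameter | Lyapunov polynomials | What certificates prove |
|---|---|---|
| $2\le a<a_\infty$ | dense among continuous Lyapunov functions | every trapping set, with one template |
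| $a_\infty\le a\le4$ | constants only | no point of $[0,a/4]$ is excluded |

The second row includes programs whose reachable behavior is very simple. At the parameter $a\approx3.8319$, the point $1/2$ lies on an attracting cycle, approximately $\{0.154,\,0.5,\,0.958\}$. For a small initial interval around $1/2$, three short intervals form a trapping set. Yet every iterate of policy iteration, on every polynomial template basis, contains $[0,0.957]$. By Corollary 3.1, adding enough redundant tests removes this obstruction.

The degree also diverges as $a$ increases to $a_\infty$. If there is a cycle of period $2^j$, Sharkovskii's theorem gives at least $2^{j+1}-1$ periodic points in $(0,1)$. For a nonconstant $p\in\mathcal V$, each is a zero of order at least two of $p-p\circ T$, which has degree $2\deg p$. Hence $\deg p\ge2^{j+1}-1$.

### 6.2 One template is not enough

Take $a_\infty\le a<4$ and
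$$T(x,y)=(x^2,\ ay(1-y)),\quad K=[0,1]^2,\quad K^{\rm in}=[0,\tfrac12]^2,\quad U=\{(1,0),(0,1)\}.$$
Each box is defined by one quadratic inequality per coordinate. Assumptions (A) and (Z) hold.

The polynomial $x-3/4$ belongs to $\mathcal V$, so $(1,0)\notin L$. The point $(0,1)$ is neither initial nor in $T(K)$. Hence $U\cap\mathfrak C=\emptyset$, and two templates exclude $U$.

Now consider a single nonconstant template $p$ with multiplier $\lambda$. The proof of Theorem 4.1 shows that $\lambda\le1$.

- If $\lambda<1$, the fixed point $(1,0)$ gives $p(1,0)\le\lambda p(1,0)$, so $p(1,0)\le0$.
- If $\lambda=1$, then $p(0,\cdot)$ is constant by Proposition 4.3, so $p(0,1)=p(0,0)\le0$.

Thus no single template, of any degree and with any scalar multiplier, excludes $U$.

## 7 Conclusion

For explicitly bounded loops, strict post-fixpoints of the SOS relaxed semantics have exactly the power of finite windows of control flow. For one case, under (Z), non-strict certificates gain only what Lyapunov polynomials provide, and one fixed policy on two templates attains this limit. Some failures of the analysis persist in every degree and for every template basis, although redundant tests remove them.

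We have not characterized non-strict certificates for loops with several cases, and our constructions give no upper bounds on degrees. These two questions, and the treatment of unbounded loop conditions, remain open.
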